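\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}

\title{Quasi-polynomial complexity bounds for infinite horizon control of semilinear parabolic systems via dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving discounted infinite horizon control problems for semilinear parabolic systems to global optimality. The control enters linearly, has a positive quadratic cost and may be subject to convex constraints. We assume that the nonlinearity and the possibly nonconvex state cost have Lipschitz derivatives, that optimal states, costates and tail costs obey a priori bounds, and that the eigenvalues of the self-adjoint linear part grow at least like $j^{2/d}$. For a given initial state, we present a dynamic programming method that computes the optimal value to accuracy $\eps$, together with an $\eps$-optimal control, using $\exp(C|\log\eps|^{1+d/(d+2)})$ evaluations of the data and vector operations. The constant does not depend on the dimension of the state space, which may be infinite. We also prove a lower bound of the same form when the eigenvalues have exact order $j^{2/d}$ and bounded gaps, as for the Dirichlet Laplacian on a cube with $d\ge3$. The lower bound uses one scalar control and a nonlocal nonlinearity, and it applies to randomized algorithms. For these operators the exponent $1+d/(d+2)$ is therefore optimal.
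\end{abstract}

\section{Introduction}
This paper is concerned with the amount of work needed to solve an optimal control problem for a nonlinear parabolic equation. Such problems are not convex in general, and descent methods only find stationary points. Dynamic programming gives the global optimum through the Hamilton-Jacobi-Bellman (HJB) equation. However, after a spatial discretization with $n$ unknowns, a mesh for that equation has a number of nodes exponential in $n$. For general dynamic programming problems an exponential dependence of this kind cannot be avoided \cite{CT}.

Many methods use additional structure to reduce the cost. Among them are max-plus methods \cite{McE}, tensor decompositions \cite{DKK} and tree structures \cite{AFS}. Recent examples are local polynomial expansions \cite{CK} and neural approximations in Hilbert spaces \cite{Cohen}. The complete search method of Houska and Chachuat \cite{HC} has a cost bound independent of the number of variables. That bound is governed by the rate at which the feasible functions can be approximated from finite-dimensional subspaces, and it is quasi-polynomial when the rate is exponential.

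Our starting point is the work of de Frutos, Garc\'{\i}a-Archilla and Novo \cite{FGN}. Following \cite{KVX,AFV}, they project the dynamics onto a space of dimension $r$ obtained by proper orthogonal decomposition (POD), and solve the reduced HJB equation on a mesh. The number of nodes is exponential in $r$. The error estimates contain projection errors, so that $r$ has to grow as the tolerance $\eps$ decreases. For data of finite smoothness it may have to grow like a power of $1/\eps$ (see Section~\ref{sec:pod}). This leads to the question we study: how much of the curse of dimensionality can be removed, by any method, because the equation is parabolic?

We consider systems $\dot y=-Ay+F(y)+Bu$ with running cost $g(y)+\frac\alpha2\|u\|^2$, $\alpha>0$, and convex control constraints. The operator $A$ is self-adjoint with eigenvalues $\mu_j\ge c_0j^{2/d}$, as for a diffusion in $d$ space dimensions. The functions $F$ and $g$ have Lipschitz derivatives, and we assume a priori bounds on optimal states, costates and tail costs. These hypotheses hold for the two reaction-diffusion problems tested in \cite{FGN}. Throughout the paper we write
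\[
\kappa=\frac d{d+2}.
\]
In Theorem~\ref{th:upper} we prove that, for a given initial state, the optimal value and an $\eps$-optimal control can be computed with
\begin{equation}\label{main}
\exp\bigl(C|\log\eps|^{1+\kappa}\bigr)=\eps^{-C|\log\eps|^{\kappa}}
\end{equation}
evaluations of the data and vector operations, with $C$ independent of $n$. This is the size of a mesh in dimension $C|\log\eps|^\kappa$. No spectral gap, analyticity or uniqueness of the optimal control is required.

In Theorem~\ref{th:lower} we prove that \eqref{main} is optimal, except for the value of $C$, when the eigenvalues have exact order $j^{2/d}$ and bounded gaps, and $n$ is at least a multiple of $|\log\eps|^\kappa$. In particular, no algorithm for this class has a cost polynomial in $1/\eps$ uniformly in $n$. The nonlinearity in the lower bound is nonlocal. We do not claim optimality for pointwise nonlinearities, or for spectra with unbounded gaps, which include the case $d=1$. To our knowledge, neither of the two bounds was known.

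The method keeps a fixed number of low modes of the state and the costate as free variables. The other modes are recovered from the optimality system, in the spirit of the determining modes of Foias and Prodi \cite{FP}. Dynamic programming is then carried out on the resulting nonlinear sets, and the main task is to bound their metric entropy. A direct argument gives $O(|\log\eps|^2)$, as in the work of Mielke and Zelik \cite{MZ} on elliptic equations in cylinders. For a forward equation one could improve on this with the squeezing argument of Ladyzhenskaya \cite{Lad}, but the optimality system runs in both time directions. We use the metric Ramsey theorem \cite{BLMN} to extract, from any family of solutions, a large subfamily whose differences obey a forward equation or a backward one.

Section 2 contains the hypotheses and the model of computation. The method and the upper bound are in Section 3. Section 4 contains three examples, the second of which proves the lower bound. Conclusions are drawn in Section 5.

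\section{Model problem and preliminary results}
Let $H$ be a real Hilbert space of finite or infinite dimension, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $A$ be self-adjoint, with an orthonormal basis of eigenvectors $\varphi_j$ and eigenvalues $0<\mu_1\le\mu_2\le\cdots$. We denote by $P_j$ the orthogonal projection onto the first $j$ eigenvectors and put $Q_j=I-P_j$, so that $Q_j=0$ if $j\ge\dim H$. On $H\times H$ we use the maximum of the two norms, and projections act on each component.

Let $\Uad$ be a closed convex subset of another Hilbert space, with $0\in\Uad$, and let $\Pi$ be the projection onto $\Uad$. Controls are locally square integrable functions with values in $\Uad$. We consider mild solutions of
\begin{equation}\label{state}
\dot y=-Ay+F(y)+Bu,\qquad y(0)=y_0,
\end{equation}
and, for $\lambda,\alpha>0$, the cost and the value function
\[
J(y_0,u)=\int_0^\infty\Bigl(g(y(t))+\frac\alpha2\|u(t)\|^2\Bigr)e^{-\lambda t}\,dt,\qquad v(y_0)=\inf_uJ(y_0,u).
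\]
Here $B$ is linear, $F:H\to H$ and $g:H\to\mathbb R$ are locally Lipschitz, and $J=+\infty$ if the solution blows up. We write $J_T$ and $v_T$ when the integral is restricted to $[0,T]$. The costate of a trajectory on $[0,T]$ is the solution of
\begin{equation}\label{costate}
-\dot p=-Ap+F'(y)^*p-\lambda p+\nabla g(y),\qquad p(T)=0.
\end{equation}
We assume that there are constants $d,c_0>0$ and $M,R\ge1$ with the following properties.
\begin{itemize}
\item (H1) $\mu_j\ge c_0j^{2/d}$ for all $j$.
\item (H2) $\|B\|\le M$. On the ball $\|y\|\le5R$, the functions $F,F',g,\nabla g$ are bounded by $M$, and $F',\nabla g$ are Lipschitz with constant $M$.
\item (H3) For every $T>0$, $J_T(y_0,\cdot)$ has a minimizer whose state and costate satisfy $\|y(t)\|,\|p(t)\|\le R$ on $[0,T]$.
\item (H4) $g\ge-M$ on $H$, and $J(z,0)\le M$ whenever $\|z\|\le5R$.
\end{itemize}
The gradient of $J_T(y_0,\cdot)$ is $e^{-\lambda t}(\alpha u+B^*p)$. Hence the minimizer in (H3) satisfies the usual first order condition (see, e.g., \cite{LY})
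\begin{equation}\label{foc}
u(t)=\Pi\bigl(-B^*p(t)/\alpha\bigr).
\end{equation}

\begin{remark}
Suppose that the bounds in (H2) hold on all of $H$, and that $((F'(y)-A)z,z)\le L_0\|z\|^2$ with $L_0<\lambda$. Then (H3) and (H4) hold with suitable constants. Indeed, minimizers exist because $e^{-tA}$ is compact for $t>0$. Equation \eqref{costate} gives $\|p\|\le M/(\lambda-L_0)$, then \eqref{foc} bounds $u$, and \eqref{state} bounds $y$. This condition on $\lambda$ does not involve the norm of $A$.
\end{remark}

We count each of the following as one \emph{operation}:
\begin{itemize}
\item an elementary operation or a comparison of real numbers;
\item a linear combination or an inner product of two vectors;
\item an application of $B$, $B^*$, $\Pi$, $e^{-hA}$ or $A^{-1}$;
\item an evaluation of $F(y)$, $F'(y)^*p$, $g(y)$ or $\nabla g(y)$.
\end{itemize}
The constants in the hypotheses and the eigenvectors of $A$ are assumed known. In Section 3, $C$ denotes constants that depend only on $d,c_0,M,R,\alpha,\lambda$.

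Recall that a metric $\hat d$ is an ultrametric if $\hat d(a,c)\le\max(\hat d(a,b),\hat d(b,c))$. We need the following case of a theorem of Bartal, Linial, Mendel and Naor \cite{BLMN}; see also \cite{MN}.

\begin{theorem}\label{th:ramsey}
There is an absolute constant $D$ such that every finite metric space $(X,d_X)$ has a subset with at least $|X|^{1/2}$ points that carries an ultrametric $\hat d$ with $d_X\le\hat d\le D\,d_X$.
\end{theorem}

We fix such a constant with $D\ge32$ and put
\[
\theta=\frac1{4D}\le\frac1{128}.
\]

\section{Dynamic programming on nonlinear reduced sets}

\subsection{The local problem}
In view of \eqref{state}--\eqref{foc} we define
\[
G_1(y,p)=F(y)+B\Pi(-B^*p/\alpha),\qquad G_2(y,p)=F'(y)^*p-\lambda p+\nabla g(y).
\]
By (H2), there is $\Lambda$ with $1\le\Lambda\le C$ such that $G=(G_1,G_2)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on the ball of radius $4R$ of $H\times H$. We fix the time step $\tau=1/(2\Lambda)$, which does not depend on the tolerance.

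For $e=(\eta,\pi)\in H\times H$ we consider the optimality system on $[0,\tau]$ with $y(0)=\eta$ and $p(\tau)=\pi$:
\begin{equation}\label{local}
\begin{aligned}
y(t)&=e^{-tA}\eta+\int_0^te^{-(t-s)A}G_1(y(s),p(s))\,ds,\\
p(t)&=e^{-(\tau-t)A}\pi+\int_t^\tau e^{-(s-t)A}G_2(y(s),p(s))\,ds.
\end{aligned}
\end{equation}
With $u$ given by \eqref{foc}, we put
\[
Y(e)=y(\tau),\qquad Z(e)=p(0),\qquad \ell(e)=J_\tau(\eta,u).
\]

\begin{lemma}\label{le:local}
For $\|e\|\le3R$, problem \eqref{local} has a unique solution $z=(y,p)$ with $\|z(t)\|\le4R$. On this set of data the following statements hold.
\begin{enumerate}
\item[(i)] The difference $\Delta z=(\Delta y,\Delta p)$ of two solutions satisfies, for $0\le a\le b\le\tau$,
\begin{equation}\label{stab}
\max_{a\le t\le b}\|\Delta z(t)\|\le2\max\bigl(\|\Delta y(a)\|,\|\Delta p(b)\|\bigr).
\end{equation}
In particular, $Y$ and $Z$ are $2$-Lipschitz and $\ell$ is $C$-Lipschitz.
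\item[(ii)] There is an integer $r\le C$ such that $Q_rY$ and $Q_rZ$ are bounded by $R$ and $\theta$-Lipschitz.
\item[(iii)] For $0<\delta\le1$, one can compute $Y(e)$, $Z(e)$ and $\ell(e)$ with error at most $\delta$ in $C\delta^{-3}$ operations. At the same cost one obtains a piecewise constant control, bounded by $C$, within $\delta$ of $u$ in $L^1(0,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tau\Lambda=1/2$, the right-hand side of \eqref{local} maps the ball of radius $4R$ of $C([0,\tau];H\times H)$ into itself and is a contraction with constant $1/2$. This gives existence and uniqueness. The same estimate on $[a,b]$ gives \eqref{stab}.

Let $\mu=c_0r^{2/d}$, so that $\|Q_re^{-tA}\|\le e^{-\mu t}$. By \eqref{local} and \eqref{stab}, the maps $Q_rY$ and $Q_rZ$ are bounded by $3Re^{-\mu\tau}+\Lambda/\mu$. Their Lipschitz constants are at most $e^{-\mu\tau}+2\Lambda/\mu$. Taking $r$ large proves (ii).

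For $0<s<t$ we have $\|e^{-tA}-e^{-sA}\|\le((t-s)/s)^{1/2}$. It follows that $\|y(t)-y(s)\|\le C((t-s)/s)^{1/2}$, and similarly for $p$ with time reversed. Take a uniform partition of $[0,\tau]$ of size $h$. The step function formed by the values of $z$ at the left endpoints is then within $Ch^{1/2}$ of $z$ in $L^1(0,\tau)$.

Now freeze $G$ at the left endpoints in \eqref{local}. The new map is again a contraction with constant $1/2$ on the same ball, and it moves $z$ by at most $Ch^{1/2}$. After $O(|\log h|)$ iterations we are therefore within $Ch^{1/2}$ of $z$. The values of one iterate at the points of the partition cost $O(1/h)$ operations, using $e^{-hA}$ and $A^{-1}(I-e^{-hA})$. From them we obtain the control by \eqref{foc} and the cost by the rectangle rule. Taking $h$ to be a small multiple of $\delta^2$ proves (iii).
\end{proof}

From now on $r$ is fixed as in (ii), $P=P_r$ and $Q=Q_r$.

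\subsection{The reduced sets and their size}
Let $N\ge2$, $t_i=i\tau$ and $T=t_N$. We describe a trajectory by the data $e_i=(\eta_i,\pi_i)$, $0\le i<N$, of $N$ local problems. Put
\[
\Phi_i(e^-,e^+)=\bigl(Y(e^-),Z(e^+)\bigr).
\]
For $i=0$ the first component is replaced by $y_0$ and the argument $e^-$ is omitted. For $i=N-1$ the second component is replaced by $0$ and $e^+$ is omitted. The optimal trajectory in (H3) gives the sequence $e_i^*=(y(t_i),p(t_{i+1}))$, which satisfies $e^*_i=\Phi_i(e^*_{i-1},e^*_{i+1})$.

We impose this equation only on the high modes. Let $W$ be the closed ball of radius $R$ in $PH\times PH$. For $w=(w_i)\in W^N$ we consider
\begin{equation}\label{slave}
e_i=w_i+Q\Phi_i(e_{i-1},e_{i+1}),\qquad0\le i<N.
\end{equation}
By Lemma~\ref{le:local}(ii), the right-hand side maps sequences bounded by $3R$ to sequences bounded by $2R$. It is a contraction with constant $\theta$ in the maximum norm. Let $e(w)$ be its fixed point. For any sequence $\tilde e$ bounded by $3R$ we have
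\begin{equation}\label{shadow}
\max_i\|\tilde e_i-e_i(w)\|\le\frac1{1-\theta}\max_i\|\tilde e_i-w_i-Q\Phi_i(\tilde e_{i-1},\tilde e_{i+1})\|.
\end{equation}
The \emph{reduced sets} are
\[
\cX_i=\{e_i(w):w\in W^N\}.
\]
Taking $w_i=Pe_i^*$ shows that $e_i^*\in\cX_i$. Thus the restriction to these sets introduces no error.

To estimate their size we need the following consequence of Theorem~\ref{th:ramsey}. The induction in its proof is the standard one for graphs built by joins and disjoint unions, see \cite{EH}.

\begin{lemma}\label{le:two}
Let $d_1,d_2$ be pseudometrics on a finite set $X$. There is a subset with at least $|X|^{1/8}$ points on which either $d_2\le Dd_1$ for all pairs, or $d_1\le Dd_2$ for all pairs.
\end{lemma}

\begin{proof}
We may assume that $d_1,d_2$ are metrics. Otherwise we add a small multiple of the discrete metric and let it tend to zero, using that $X$ has finitely many subsets. Applying Theorem~\ref{th:ramsey} twice gives a set $X'$ with $|X'|\ge|X|^{1/4}$ and ultrametrics on it with $d_1\le\hat d_1\le Dd_1$ and $d_2\le\hat d_2\le Dd_2$.

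Call a pair of distinct points red if $\hat d_2\le\hat d_1$, and blue otherwise. For a nonempty $S\subset X'$, let $a(S)$ be the largest size of a subset with only red pairs, and define $b(S)$ in the same way for blue. We claim that $a(S)b(S)\ge|S|$. This is clear for one point.

Let $|S|>1$, and suppose first that the $\hat d_1$-diameter $\omega$ of $S$ is at least its $\hat d_2$-diameter. The relation $\hat d_1<\omega$ is an equivalence relation with at least two classes $S_m$. All pairs taken from different classes are red. By induction,
\[
a(S)b(S)\ge\Bigl(\sum_ma(S_m)\Bigr)\max_mb(S_m)\ge\sum_m|S_m|=|S|.
\]
If the $\hat d_2$-diameter is strictly larger, we use its classes instead, and all pairs from different classes are blue. This proves the claim.

Hence $X'$ has a subset of one colour with at least $|X'|^{1/2}$ points. Red pairs satisfy $d_2\le Dd_1$, and blue pairs satisfy $d_1\le Dd_2$.
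\end{proof}

A set is called $\sigma$-separated if its points are at mutual distance at least $\sigma$. The next lemma is the main estimate of the paper.

\begin{lemma}\label{le:entropy}
For $0<\sigma\le1/2$, every $\sigma$-separated subset of $\cX_i$ has at most $\exp(C|\log\sigma|^{1+\kappa})$ points. The constant does not depend on $i$ or $N$.
\end{lemma}

\begin{proof}
Put $L=|\log\sigma|$. Let $j=\lceil C_*L^\kappa\rceil$, where the constant $C_*$ is large enough that $j\ge r$ and $\mu:=c_0j^{2/d}\ge40\Lambda$. Put
\[
h=3/\mu,\qquad q=\lceil\log_2(32RD/\sigma)\rceil,\qquad s=\lceil qh/\tau\rceil .
\]
Since $2\kappa/d=1-\kappa$, we have
\begin{equation}\label{sizes}
q\le CL,\qquad j+s\le CL^\kappa.
\end{equation}
Let $S\subset\cX_i$ be finite and $\sigma$-separated. For each of its points choose a sequence $w$ that produces it.

\smallskip\noindent\emph{Step 1: fixing the low modes near time $t_i$.}
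Let $\mathcal I$ be the set of indices $0\le l<N$ with $|l-i|\le s$. For $l\in\mathcal I$, replace $w_l$ by a nearest point in a fixed $(\sigma/8)$-net of $W$ with at most $(C/\sigma)^{2r}$ points. By \eqref{shadow}, each point of $S$ moves by at most $\sigma/4$. The pigeonhole principle gives a family $\cF$ of solutions of \eqref{slave} with
\begin{equation}\label{pigeon}
|S|\le(C/\sigma)^{2r(2s+1)}|\cF|.
\end{equation}
Its members have the same $w_l$ for all $l\in\mathcal I$, and their points $e_i$ are $(\sigma/2)$-separated.

\smallskip\noindent\emph{Step 2: choosing a time direction.}
We denote by $\Delta$ the difference between two members. Apply Lemma~\ref{le:two} to the pseudometrics $\|\Delta\eta_i\|$ and $\|\Delta\pi_i\|$, and call the resulting family $\cF'$. Then $|\cF|\le|\cF'|^8$. We treat the case in which all pairs in $\cF'$ satisfy
\begin{equation}\label{cone}
\|\Delta e_i\|\le D\|\Delta\eta_i\|.
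\end{equation}
The other case follows by exchanging $y$ and $p$ and reversing time, which leaves the form of \eqref{local} and \eqref{slave} unchanged. By \eqref{cone}, the points $\eta_i$ of $\cF'$ are $\sigma/(2D)$-separated.

\smallskip\noindent\emph{Step 3: the differences obey a forward equation.}
Let $z^l=(y^l,p^l)$ be the solution of \eqref{local} with data $e_l$. Suppose that $l\in\mathcal I$, $l<i$, and $\|\Delta e_{l+1}\|\le D\|\Delta\eta_{l+1}\|$. Since $w_l$ and $w_{l+1}$ are common to the family, \eqref{slave} gives $\Delta\eta_{l+1}=Q\Delta y^l(\tau)$ and
\[
\|\Delta\pi_l\|\le\theta\|\Delta e_{l+1}\|\le\tfrac14\|\Delta y^l(\tau)\|.
\]
Let $E(t)=\max_{[t,\tau]}\|\Delta z^l\|$. By \eqref{stab}, $E(t)\le\max(2\|\Delta y^l(t)\|,E(t)/2)$. Therefore
\begin{equation}\label{graph}
E(t)\le2\|\Delta y^l(t)\|,\qquad0\le t\le\tau.
\end{equation}
For $t=0$ this gives $\|\Delta e_l\|\le D\|\Delta\eta_l\|$. Starting from \eqref{cone}, induction shows that \eqref{graph} holds for all $l\in\mathcal I$ with $l<i$.

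For each member put $y(t)=y^l(t-t_l)$ on $[t_l,t_{l+1})$, and let $a=\min\mathcal I$. On $[t_a,t_i]$, the difference of two members satisfies
\begin{equation}\label{forward}
\frac d{dt}\Delta y=-A\Delta y+\xi,\qquad\|\xi\|\le2\Lambda\|\Delta y\|,
\end{equation}
between the times $t_l$, and at those times $\Delta y$ is replaced by $Q\Delta y$. In particular,
\[
\|\Delta y(t')\|\le e^{2\Lambda(t'-t)}\|\Delta y(t)\|,\qquad t_a\le t\le t'\le t_i.
\]
If $a=0$, then $\Delta\eta_0=0$, so that $\Delta\eta_i=0$ and $|\cF'|=1$. In the remaining case $a=i-s$, and so $t_i-qh\ge t_a$.

\smallskip\noindent\emph{Step 4: squeezing.}
Since $j\ge r$, the function $Q_j\Delta y$ has no jumps. Moreover $e^{2\Lambda h}\le2$. For $t_a\le t\le t_i-h$, equation \eqref{forward} gives $\|\Delta y(t+h)\|\le2\|\Delta y(t)\|$ and
\[
\|Q_j\Delta y(t+h)\|\le\Bigl(e^{-3}+\frac{4\Lambda}\mu\Bigr)\|\Delta y(t)\|\le\frac14\|\Delta y(t)\|.
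\]
Consider a subfamily whose values $y(t)$ have diameter at most $\rho$. Its values $P_jy(t+h)$ lie in a ball of radius $2\rho$ in a space of dimension at most $j$. This ball can be divided into $C^j$ sets of diameter at most $\rho/4$. Hence the subfamily splits into at most $C^j$ subfamilies whose values $y(t+h)$ have diameter at most $\rho/2$.

We start at time $t_i-qh$ with $\rho=8R$ and repeat this $q$ times. We obtain at most $C^{jq}$ subfamilies with diameter at most $\sigma/(4D)$ at time $t_i$. By Step 2, each has at most one member. Thus $|\cF'|\le C^{jq}$, and \eqref{pigeon} and \eqref{sizes} give
\[
\log|S|\le C(sL+jq)\le CL^{1+\kappa}.\qedhere
\]
\end{proof}

\subsection{The method and its analysis}
Let $\delta\in(0,1]$ be of the form $2R\cdot2^{-m}$. All local problems are solved with accuracy $\theta\delta$, and a tilde denotes a computed value.

The first stage builds finite sets of nodes $\cN_i$ by successive refinement and selection, as in subdivision methods for invariant sets \cite{DH}. We start with $\rho=2R$ and $\cN_i=\{0\}$. While $\rho>\delta$, we perform the following steps for all $i$.
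\begin{enumerate}
\item Take a $(\theta\rho)$-net $W_\rho\subset W$, formed from a grid, with at most $(C/\rho)^{2r}$ points. The \emph{candidates} at time $t_i$ are the points
\[
w+Q\tilde\Phi_i(e^-,e^+),\qquad w\in W_\rho,\quad e^\pm\in\cN_{i\pm1}.
\]
\item Join a candidate $e=(\eta,\pi)$ at time $t_i$ to a candidate $e'=(\eta',\pi')$ at time $t_{i+1}$ if
\[
\|Q(\eta'-\tilde Y(e))\|\le5\theta\rho\quad\text{and}\quad\|Q(\pi-\tilde Z(e'))\|\le5\theta\rho.
\]
Delete the candidates that do not lie on a path with one candidate at each of the times $t_0,\dots,t_{N-1}$.
\item Let the new $\cN_i$ be a maximal $(\rho/4)$-separated subset of the remaining candidates at time $t_i$. Replace $\rho$ by $\rho/2$.
\end{enumerate}
All candidates have norm at most $3R$, so the local problems are well defined.

\begin{lemma}\label{le:nodes}
At every level, each point of $\cX_i$ is within $\rho$ of $\cN_i$, and $|\cN_i|\le\exp(C|\log(\delta/8)|^{1+\kappa})$.
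\end{lemma}

\begin{proof}
Both claims hold at the start. Assume that the first holds for $\rho$, and let $w\in W^N$. Approximate $w_i$ in $W_\rho$ and $e_{i\pm1}(w)$ in $\cN_{i\pm1}$. This gives a candidate within $3\theta\rho$ of $e_i(w)$. For these candidates, the quantities tested in step 2 are at most $(3\theta+3\theta^2+\theta)\rho\le5\theta\rho$. They form a path and are not deleted. Hence $e_i(w)$ is within $3\theta\rho+\rho/4\le\rho/2$ of the new $\cN_i$.

Conversely, let $(\tilde e_i)$ be any path in step 2 and put $w_i=P\tilde e_i\in W$. Its residual in \eqref{slave} is at most $6\theta\rho$, since the conditions on $Q\eta_0$ and $Q\pi_{N-1}$ hold by construction. By \eqref{shadow}, $\tilde e_i$ is within $7\theta\rho\le\rho/16$ of a point of $\cX_i$. The points of $\cX_i$ assigned in this way to the new nodes are $(\rho/8)$-separated. Lemma~\ref{le:entropy} gives the second claim.
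\end{proof}

The second stage is dynamic programming on the final nodes. We put $V_{N-1}=\tilde\ell$ on $\cN_{N-1}$. For $i=N-2,\dots,0$ and $e\in\cN_i$ we compute
\begin{equation}\label{dp}
V_i(e)=\tilde\ell(e)+e^{-\lambda\tau}\min\bigl\{V_{i+1}(e'):e'\in\cN_{i+1},\ \|\eta'-\tilde Y(e)\|\le4\delta\bigr\},
\end{equation}
with $\min\emptyset=+\infty$. The computed value is
\[
\tilde v=\min\{V_0(e):e=(\eta,\pi)\in\cN_0,\ \|\eta-y_0\|\le\delta\}.
\]
The computed control $\tilde u$ is the concatenation of the computed local controls along a minimizing path, followed by $0$ for $t>T$.

\begin{theorem}\label{th:upper}
Assume {\rm(H1)--(H4)} and let $0<\eps\le1/2$. With a suitable choice of $N$ and $\delta$, the method gives
\[
|\tilde v-v(y_0)|\le\eps,\qquad J(y_0,\tilde u)\le v(y_0)+\eps,
\]
and uses at most $\exp(C|\log\eps|^{1+d/(d+2)})$ operations. The constant $C$ depends only on $d,c_0,M,R,\alpha,\lambda$.
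\end{theorem}

\begin{proof}
By Lemma~\ref{le:nodes}, there are nodes within $\delta$ of the optimal sequence $(e_i^*)$. Since $Y$ is $2$-Lipschitz, they form an admissible path in \eqref{dp}. We have $v_T(y_0)=\sum_ie^{-\lambda t_i}\ell(e_i^*)$. Using Lemma~\ref{le:local} and then $g\ge-M$, we get
\begin{equation}\label{up}
\tilde v\le v_T(y_0)+CN\delta\le v(y_0)+\frac M\lambda e^{-\lambda T}+CN\delta.
\end{equation}

Next take the minimizing path. Let $\hat y$ and $\hat u$ be the concatenations of its exact local states and controls. Then $\|\hat y\|\le4R$, $\|\hat y(0)-y_0\|\le\delta$, the jumps of $\hat y$ are at most $5\delta$, and $\|\hat u-\tilde u\|_{L^1(0,T)}\le N\delta$. Let $y$ solve \eqref{state} with control $\tilde u$. As long as $\|y\|\le5R$, Gronwall's lemma gives
\[
\|y(t)-\hat y(t)\|\le CNe^{MT}\delta.
\]
If the right-hand side is less than $R$, then $y$ exists and stays in that ball on $[0,T]$. Comparing the costs on $[0,T]$ and using (H4) for $t>T$, we obtain
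\begin{equation}\label{down}
v(y_0)\le J(y_0,\tilde u)\le\tilde v+Ce^{CT}\delta+Me^{-\lambda T}.
\end{equation}
We first choose $N\le C|\log\eps|$, and then $\delta\ge\eps^C$, so that this smallness condition holds and the error terms in \eqref{up} and \eqref{down} add up to at most $\eps$. This proves both error bounds.

There are at most $C|\log\eps|$ levels. By Lemma~\ref{le:nodes}, the number of candidates at any level and time is at most $n_c=\exp(C|\log\eps|^{1+\kappa})$. Their local problems cost $Cn_c\delta^{-3}$ operations per level and time. The tests in step 2, the deletion by one forward and one backward sweep, a greedy choice in step 3, and \eqref{dp} each cost at most $Cn_c^2$ operations per level and time. Adding these bounds completes the proof.
\end{proof}

\begin{remark}
The size $|\log\eps|^\kappa$ comes from a balance in Lemma~\ref{le:entropy}. The modes above the $j$th are damped to size $\eps$ in a time of order $|\log\eps|/\mu_j$. During that time, a bounded number of new free parameters enters per unit of time. The number of parameters that matter is thus of order $j+|\log\eps|/\mu_j$, and we minimize over $j$.
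\end{remark}

\section{Examples}

\subsection{Example 1: Reaction-diffusion equations}
Let $d\le3$, $\nu>0$ and $\Uad=[-1,1]$. On $(0,1)^d$, with homogeneous Dirichlet conditions, consider
\[
z_t-\nu\Delta z+z^3-z=u(t)b,\qquad g(z)=\|z\|_{L^2}^2.
\]
Let $H=H^2\cap H_0^1$ with norm $\|\Delta z\|_{L^2}$. Assume that $b,z(0)\in H$ and $\lambda>1-\nu d\pi^2$. Tests 1 and 3 of \cite{FGN} have this form, with $\nu=1/10$, $\lambda=1$ and $d=1,2$.

The operator $A=-\nu\Delta$ is self-adjoint in $H$ and satisfies (H1). Since $H$ is an algebra, $F(z)=z-z^3$ and $g$ satisfy (H2) on every ball. The maximum principle bounds $z$ in $L^\infty$, uniformly in $t$ and $u$. Thus $F(z)$ is bounded in $L^2$, and the variation of constants formula bounds $z$ in $H_0^1$. Then $F(z)$ is bounded in $H_0^1$, and the same formula bounds $z$ in $H$. These bounds are uniform for initial states in bounded sets, which gives (H4). Minimizers of $J_T$ exist by compactness.

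The costate in $L^2$ solves
\[
-q_t-\nu\Delta q+(3z^2-1+\lambda)q=2z,\qquad q(T)=0,
\]
so that $\|q\|_{L^2}\le2\sup_t\|z\|_{L^2}/(\lambda-1+\nu d\pi^2)$. The costate $p$ in \eqref{costate} represents the functional $(q,\cdot)_{L^2}$ in $H$, so it is bounded as well. This proves (H3).

Theorem~\ref{th:upper} therefore applies, with exponents $4/3$, $3/2$ and $8/5$ for $d=1,2,3$.

\subsection{Example 2: A lower bound for all algorithms}\label{sec:lower}
We now assume that
\begin{equation}\label{gaps}
c_0j^{2/d}\le\mu_j\le C_0j^{2/d},\qquad\mu_{j+1}-\mu_j\le C_0.
\end{equation}
This holds for $\mu_j=j^{2/d}$ when $d\ge2$. It also holds for the Dirichlet Laplacian on $(0,\pi)^d$ when $d\ge3$. Indeed, every integer $8m+3$ with $m\ge0$ is a sum of three odd squares, so every $8m+d$ is an eigenvalue.

In this subsection the constants depend only on $d,c_0,C_0,\alpha,\lambda$. The algorithms may be adaptive and randomized, and they know all the data except $g$. One \emph{query} returns $g$ and all its derivatives at one point. All other work is free.

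\begin{theorem}\label{th:lower}
Assume \eqref{gaps} and let $\alpha,\lambda>0$. There are positive constants $M,R,c,C,\eps_0$ with the following property. If $\dim H\ge C$, there exist smooth data $F,g_0$, an operator $B$ with $\Uad=[-1,1]$, and a nonempty open set $\mathcal O\subset H$, such that {\rm(H2)--(H4)} hold for all $y_0\in\mathcal O$ and the next statement is true.

Let $y_0\in\mathcal O$, $\eps\le\eps_0$ and $\dim H\ge C|\log\eps|^\kappa$. Suppose that an algorithm computes $v(y_0)$ within $\eps$, with probability at least $2/3$, for every smooth $g$ for which {\rm(H2)--(H4)} hold. Then its expected number of queries for $g=g_0$ is at least
\[
\exp\bigl(c|\log\eps|^{1+d/(d+2)}\bigr).
\]
\end{theorem}

In the construction, the controller can write one real number per period at almost no net cost. The dynamics then carries these numbers to higher and higher modes. The transport by successive rotations is adapted from counterexamples in the theory of attractors \cite{MZ,EKZ}. The last step is the usual argument with disjointly supported perturbations \cite{NY,CT}.

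\begin{proof}
We write $y_j=(y,\varphi_j)$ for $j\ge1$ and take $Bu=u\varphi_3$. Note that $1+2/d=1/\kappa$.

\smallskip\noindent\emph{Step 1: the dynamics.}
We choose the first two components of $F$ so that $\dot y_1=-\frac\pi2y_2$ and $\dot y_2=\frac\pi2y_1$. Let
\[
\mathcal O=\{y:\|y\|<3,\ 1<y_1^2+y_2^2<4\}.
\]
The pair $(y_1,y_2)$ is a clock of period $4$ that the control does not affect. Any smooth $4$-periodic function of the clock time can be written, on this annulus, as a smooth compactly supported function of $(y_1,y_2)$. We may therefore use periodic coefficients in $F$ and $g_0$.

On the modes $j\ge3$ we take $F=K(t)y$, where $t$ is the clock time and $K(t)$ is linear. Each period consists of four phases of length one. To \emph{turn} the pair $(j,j+1)$ during a phase means that its uncontrolled equations are
\[
\dot y_j=-\bigl(\mu_j+\beta(t)(\mu_{j+1}-\mu_j)\bigr)y_j-\dot\vartheta(t)y_{j+1},\qquad
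\dot y_{j+1}=-\mu_{j+1}y_{j+1}+\dot\vartheta(t)y_j.
\]
Here $\beta$ and $\vartheta$ are smooth and $0\le\beta\le1$. The function $\beta$ is supported inside the phase and equals $1$ on an interval containing the support of $\dot\vartheta$. On that interval the flow is a rotation times a scalar. Outside it the flow is diagonal. The phases are as follows.
\begin{enumerate}
\item Turn $(3,4)$, with $0\le\vartheta\le1$, $\vartheta\not\equiv0$, and $\vartheta=0$ at both ends.
\item Take $K=0$.
\item Turn $(4,5),(6,7),\dots$ through a total angle $\pi/2$.
\item Turn $(5,6),(7,8),\dots$ through a total angle $\pi/2$.
\end{enumerate}
Modes that are not in a pair simply decay. By \eqref{gaps}, $K$ and its time derivatives are bounded. Moreover $(K(t)y,y)\le0$, so all trajectories from $\mathcal O$ are bounded, uniformly in the control.

Phases 3 and 4 together permute the modes $j\ge4$, up to nonzero factors, as follows:
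\begin{equation}\label{belt}
\cdots\to9\to7\to5\to4\to6\to8\to\cdots.
\end{equation}
In finite dimension this description is valid except at the last few modes, which we do not use.

\smallskip\noindent\emph{Step 2: the cost.}
Measure time from the start of a period and let $\zeta=y_4(0)$. Since the total angle in phase 1 is zero,
\[
y_4(1)=e^{-\mu_4}\zeta+a,\qquad a=\int_0^1\psi u\,dt,\qquad\psi(t)=-e^{-\mu_4(1-t)}\sin\vartheta(t).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\frac\alpha2\int_0^4e^{-\lambda t}u^2\,dt\ge c_*a^2,\qquad c_*=\frac\alpha2\Bigl(\int_0^1e^{\lambda t}\psi^2\,dt\Bigr)^{-1}.
\end{equation}
Equality holds when $u$ is a multiple of $e^{\lambda t}\psi$ in phase 1 and zero afterwards. Fix $b_0\in(0,1]$ such that this control is admissible for $|a|\le2b_0$.

Let $\phi$ be smooth and compactly supported, with $0\le\phi(s)\le s^2$ and $\phi(s)=s^2$ for $|s|\le b_0$. We put $g_0=-\gamma(t)\phi(y_4)$. Here $\gamma\ge0$ is smooth, supported in phase 2, and normalized by
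\[
\int_1^2e^{-\lambda t}\gamma(t)e^{-2\mu_4(t-1)}\,dt=c_*.
\]
The state cost of the period is then $-\Gamma(y_4(1))$, where $\Gamma$ is Lipschitz and $0\le\Gamma(b)\le c_*b^2$, with $\Gamma(b)=c_*b^2$ for $|b|\le b_0$. Together with \eqref{cs}, this gives three facts about the total cost of one period.
\begin{itemize}
\item[(a)] It is at least $-C|\zeta|$ for every control.
\item[(b)] If $|\zeta|\le b_0$, any value $y_4(1)\in[-b_0,b_0]$ can be reached at cost at most $C|\zeta|$.
\item[(c)] It is at most $0$ for $u=0$.
\end{itemize}

We next check the hypotheses for every $g$ that differs from $g_0$ by at most $1$ in the $C^2(H)$ norm. For fixed $y_0$ the dynamics is linear in the other modes, and minimizers of $J_T$ exist by compactness. The modes $j\ge3$ of the costate solve $-\dot p=(-A+K^*-\lambda)p+Q_2\nabla g$, so their norm is at most $\sup\|\nabla g\|/\lambda$. The first two modes solve an equation with a rotation, damping $\lambda$ and a bounded source. This gives (H3) with a fixed $R$. Then (H2) and (H4) hold with a fixed $M$, since $g$ is bounded and all solutions are global.

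\smallskip\noindent\emph{Step 3: many states are reached at almost optimal cost.}
Let $k$ be a large integer, let $m=C_2k$ with an integer $C_2\ge1$ to be chosen, and assume $\dim H\ge2m+6$. Let $s_l=s_0+4l$, with $0\le s_0<4$, be the starting times of the periods.

For $l\ge m$, the content of mode $4$ at time $s_l$ was in mode $2m+3$ at time $s_{l-m}$, by \eqref{belt}. Hence, for every control,
\begin{equation}\label{incoming}
|y_4(s_l)|\le C\exp\Bigl(-4\sum_{i=1}^m\mu_{2i+1}\Bigr)\le C\exp(-c_1m^{1/\kappa}),\qquad l\ge m.
\end{equation}
For $1\le i\le k$, the value $y_4(s_l+1)$ reappears in mode $2i+4$ at time $s_{l+i}$. It is multiplied by a factor of modulus at least $\exp(-4i\mu_{2i+4})\ge\exp(-C_1k^{1/\kappa})$. Put
\[
\omega=b_0\exp(-C_1k^{1/\kappa}),\qquad T_*=s_{m+k},\qquad\Xi(y)=(y_6,y_8,\dots,y_{2k+4}).
\]

Let $u$ be any control and let $x\in[-\omega,\omega]^k$. We define a new control $u^x$. It agrees with $u$ before $s_m$. In the next $k$ periods it uses (b) to achieve $\Xi(y(T_*))=x$, and afterwards it is zero. Denote by $J^0$ the cost for $g_0$. By (a)--(c) and \eqref{incoming},
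\begin{equation}\label{loss}
J^0(y_0,u^x)\le J^0(y_0,u)+C\exp(-c_1m^{1/\kappa}).
\end{equation}

\smallskip\noindent\emph{Step 4: perturbations.}
Let $\rho=\omega^2$ and let $\mathcal G=3\rho\mathbb Z^k\cap[-\omega,\omega]^k$, so that $|\mathcal G|\ge(3\omega)^{-k}$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $x\in\mathcal G$ put
\[
g_x(y)=g_0(y)-\rho^3\chi\bigl(|\Xi(y)-x|^2/\rho^2\bigr),
\]
where $|\cdot|$ is the Euclidean norm. The perturbations have disjoint supports, and their $C^2$ norms are at most $C\rho$. For large $k$, all $g_x$ therefore satisfy the hypotheses. Denote the optimal values for $g_0$ and $g_x$ by $v^0$ and $v^{(x)}$.

Along the trajectory of $u^x$, the modes in $\Xi$ only decay during $[T_*,T_*+2]$. Their speed is at most $\mu_{2k+4}\sqrt k\,\omega\le1$ for large $k$. Thus $g_x=g_0-\rho^3$ on this trajectory for a time at least $\rho/2$. Taking the infimum over $u$ in \eqref{loss}, we get
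\[
v^{(x)}\le v^0+C\exp(-c_1m^{1/\kappa})-\tfrac12\omega^8e^{-\lambda(T_*+1)}.
\]
Choose $C_2$ with $c_1C_2^{1/\kappa}\ge9C_1$. Since $T_*=O(k)$ and $1/\kappa>1$, for large $k$ we have
\[
v^{(x)}\le v^0-\exp(-9C_1k^{1/\kappa}).
\]
Take the largest $k$ for which the last exponential exceeds $2\eps$. For small $\eps$, this $k$ is of exact order $|\log\eps|^\kappa$, so the condition on $\dim H$ is met, and
\[
\log|\mathcal G|\ge ck^{1+1/\kappa}\ge c'|\log\eps|^{1+\kappa}.
\]

Finally, run the algorithm on the unperturbed cost and on $g_x$ with the same random choices. With probability at least $1/3$ both answers are correct, and then they are different. This can happen only if the unperturbed run makes a query in the support of the perturbation at $x$. The supports are disjoint, so the expected number of queries in the unperturbed run is at least $|\mathcal G|/3$.
\end{proof}

\subsection{Example 3: Comparison with linear subspaces}\label{sec:pod}
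Let $\dim H=\infty$ and $c_0j^{2/d}\le\mu_j\le C_0j^{2/d}$. Take the clock of Section~\ref{sec:lower}, $B=0$, a smooth bounded $g$ with bounded derivatives, and
\[
\dot y_j=-\mu_jy_j+j^{-3}\cos(j\pi t/2),\qquad j\ge3.
\]
Let $y_0$ lie on a periodic orbit. The second derivatives of $F$ with respect to the clock have components $O(1/j)$, which are square summable. Hence (H2)--(H4) hold as in Step 2 above.

The components of the orbit are orthogonal in $L^2(0,4)$. Its POD eigenvalues are therefore of order $j^{-6}/(\mu_j^2+j^2)$, and those of its time derivative are of order $j^{-4}/(\mu_j^2+j^2)$. By the optimality of the POD basis, a subspace that approximates either of them to accuracy $\eps$ in the mean square has dimension at least $\eps^{-c}$ for small $\eps$. A mesh of a box in that subspace has at least $2^{\eps^{-c}}$ nodes. So a method that makes the projection error smaller than $\eps$ and then meshes the reduced box cannot attain \eqref{main} on the whole class.

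\section{Conclusions}
Under (H1)--(H4), infinite horizon problems for semilinear parabolic systems can be solved to global accuracy $\eps$ with $\exp(C|\log\eps|^{1+d/(d+2)})$ operations, whatever the dimension of the state space. For spectra satisfying \eqref{gaps}, and in sufficiently large dimension, no algorithm based on pointwise evaluations has a smaller exponent. In that case the curse of dimensionality is reduced to that of a problem in dimension $|\log\eps|^{d/(d+2)}$, up to a constant factor, and it cannot be reduced further.

These results concern the order of growth. Our constants are large, and we have not implemented the method. We leave open whether the lower bound holds for pointwise nonlinearities.

\end{document}
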